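\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\St}{\bm{S}}
\newcommand{\Gb}{\bar{\bm{G}}}
\newcommand{\Fb}{\bar{F}}
\newcommand{\Eb}{\bar{E}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\Id}{\mathsf{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\s}{\mathrm{s}}
\newcommand{\pre}{\mathrm{pre}}

\title{A Short Complexity Proof for Adaptively Regularized\\
Stochastic Trust Region Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ha, Shashaani and Tran-Dinh that the
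stochastic trust-region method Reg-ASTRO almost surely finds an
$\epsilon$-stationary point in $\widetilde{\cO}(\epsilon^{-3/2})$ iterations,
and of the accompanying $\widetilde{\cO}(\epsilon^{-9/2})$ sample bound. The
proof follows one quantity, the gradient norm divided by the regularization
parameter. Whether or not a step is accepted, this ratio contracts by a fixed
factor, up to a term paid for by the decrease in the objective. One telescoping
sum then replaces the separate counts of three kinds of iterations, and both
bounds improve by logarithmic factors. The same lemmas give the iteration
bound without the original assumption that the gradient norms eventually stay
above a multiple of $k^{-2/3}$.
\end{abstract}

\section{Introduction}

Adaptive sampling trust-region (TR) methods decide how many observations to
take at a point by comparing an estimated standard error with a power of the TR
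radius~\cite{HSP}. Ha, Shashaani and Tran-Dinh~\cite{HST} added quadratic
regularization to this scheme. Their main result is that the resulting
algorithm, \texttt{Reg-ASTRO}, has almost sure iteration complexity
$\widetilde{\cO}(\epsilon^{-3/2})$. This paper gives a simpler proof for the
same algorithm and the same range of parameters. It invokes no result
of~\cite{HST}.

\subsection{Problem Statement}

The goal is to minimize $f(\bm x)=\mathbb E[F(\bm x,\xi)]$ over $\mathbb R^d$.
An oracle call at $\bm x$ returns unbiased observations $F(\bm x,\xi)$ and
$\bm G(\bm x,\xi)$ of $f(\bm x)$ and $\nabla f(\bm x)$.

\begin{assumption}[Smoothness]\label{as:smooth}
The function $f$ is twice differentiable and bounded below by $f^*$. Its
gradient and Hessian are Lipschitz, with constants $\kappa_{Lg}$ and
$\kappa_{L\Hs}$.
\end{assumption}

For random iterates $\{\X_k\}$, the iteration complexity is
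$T_\epsilon=\inf\{k:\|\nabla f(\X_k)\|\le\epsilon\}$. The sample complexity
$W_\epsilon$ is the number of oracle calls in the iterations $k<T_\epsilon$,
including the calls spent on finite differences.

\subsection{Regularization Methods}

Cubic regularization attains the rate $\epsilon^{-3/2}$ with exact
derivatives~\cite{NP}. An alternative is to shift the Hessian by a multiple of
$\|\nabla f\|^{1/2}$. This was analyzed for convex problems in~\cite{Mis,DN}
and for nonconvex problems in~\cite{GJT,UTR}. The universal TR method of Jiang
et al.~\cite{UTR} is the deterministic model for \texttt{Reg-ASTRO}.

The nonconvex analyses distinguish steps that reduce $f$ substantially from
steps that contract the gradient. They bound each run of the second kind
separately, which costs a factor $\log(1/\epsilon)$. Hamad and
Hinder~\cite{HH} avoid this factor with a modified acceptance ratio, and Zhou
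et al.~\cite{Zhou} avoid it with a modified regularizer. The proof
in~\cite{HST} follows the run-length approach, with a third class for rejected
steps. It passes through twelve lemmas, an auxiliary theorem and two
corollaries.

\subsection{Summary of Insight and Results}

Write $f_k=f(\X_k)$ and $g_k=\|\nabla f(\X_k)\|$, let $\Lambda_k$ be the
regularization parameter, and set $u_k=g_k/\Lambda_k$. A rejected step
multiplies $\Lambda_k$ by $\gamma_1>1$, so it divides $u_k$ by $\gamma_1$. Our
main observation is that an accepted step eventually does at least as well,
unless it pays for the difference with a decrease in $f$:
\begin{equation}\label{eq:key}
\frac{u_{k+1}}{u_k}\le\frac1{\gamma_1}
\left(1+C\,\frac{\sqrt{\Lambda_k}}{g_k^{3/2}}\,(f_k-f_{k+1})\right).
\end{equation}
Summing the logarithm of~\eqref{eq:key} counts all iterations at once.

Two further choices shorten the argument. First, we bound the sampling error
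for all sample sizes and tolerances simultaneously. The dependence of the
radius on the current sample then needs no separate treatment. Second, we
measure the model error relative to the predicted decrease. This gives
eventual monotonicity before anything is known about the size of $g_k$ or
$\Lambda_k$, and boundedness of $g_k$ becomes a one-line consequence.

Table~\ref{tab} compares the results. Theorems~\ref{thm:T} and~\ref{thm:W}
below imply Theorems~2 and~3 of~\cite{HST}. Section~\ref{sec:without} is an
extension and is not needed for them.

\begin{table}[ht]
\centering
\caption{Almost sure bounds, up to a finite random factor. Here
$L=\log(1/\epsilon)$, and $\delta=(1+\epsilon_\lambda)/2$ is set by the
sampling rule.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
Quantity & Assumes $g_k>c_*k^{-2/3}$ eventually & In~\cite{HST} & Here\\
\midrule
$T_\epsilon$ & yes & $\epsilon^{-3/2}L^{1+\delta}\log L$
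 & $\epsilon^{-3/2}L^{\delta}$\\
$W_\epsilon$ & yes & $\epsilon^{-9/2}L^{3+11\delta}(\log L)^3$
 & $\epsilon^{-9/2}L^{11\delta}$\\
$T_\epsilon$ & no & -- & $\epsilon^{-3/2}L^{1+\delta}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Several ingredients are borrowed. Applying Borel--Cantelli and then arguing
deterministically on each path is the strategy of~\cite{HSP,HST}. Exponential
supermartingales control adaptive sample sizes in~\cite{DSC,SCD}, where the
radius is known before sampling. Combining them over a geometric grid is the
standard stitching device~\cite{HRMS}. The two estimates
behind~\eqref{eq:key} also have precedents. A large TR multiplier forces a
large decrease~\cite{UTR,HH}, and a Newton step with shift $\nu$ decreases $f$
by order $g_{k+1}^2/\nu$~\cite{Mis,DN}. Potentials that fall on rejected steps
appear in~\cite{BCMS}. Our contribution is the recursion~\eqref{eq:key} and
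the proof organized around it.
\end{remark}

\section{Preliminaries}

\subsection{Notation and Terminology}

Norms are Euclidean for vectors and spectral for matrices. On a fixed sample
path, $\cO(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$, possibly along a
stated set of iterations, or to $\epsilon\downarrow0$. Constants, and the
threshold implied by ``large $k$'', may depend on the path. They never depend
on the iteration or on $\epsilon$.

The sample means of $n$ calls at $\Y$ are $\Fb(\Y,n)$ and $\Gb(\Y,n)$. We write
$\sigma_{\rm mx}^2(\Y,n)$ for the largest of three numbers: a constant
$\sigma_0^2>0$, the sample variance of $F$, and the trace of the sample
covariance of $\bm G$. The last two use the divisor $n-1$.

\subsection{Key Definitions}

Fix $\kappa_a,c_*,\epsilon_\lambda>0$. Put $\delta=(1+\epsilon_\lambda)/2$ and
$\varepsilon_k=c_*k^{-2/3}$, with $\varepsilon_0=c_*$. The inflation sequence
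$\lambda_k>1$ is deterministic and nondecreasing, with
\begin{equation}\label{eq:lambda}
\lambda_k/\log k\to\infty,\qquad \lambda_k=\cO\big((\log k)^{2\delta}\big).
\end{equation}
In~\cite{HST} the choice is written
$\lambda_k=\cO((\log k)^{1+\epsilon_\lambda})$. The proofs there also use that
$\lambda_k$ is nondecreasing and that $\sum_k e^{-c\lambda_k}<\infty$ for every
$c>0$, which amounts to~\eqref{eq:lambda}.

\begin{definition}[Batch]
A \emph{batch} of iteration $k$ at a point $\Y$, with tolerance $r(n)$, makes
new oracle calls at $\Y$ until the sample size reaches
\begin{equation}\label{eq:rule}
N=\min\left\{n\ge2:\ \frac{\sigma_{\rm mx}(\Y,n)}{\sqrt n}
\le\frac{\kappa_a}{\sqrt{\lambda_k}}\,r(n)^3\right\}.
\end{equation}
Its \emph{final tolerance} is $r(N)$. Its \emph{error} is
$|\Fb(\Y,N)-f(\Y)|+\|\Gb(\Y,N)-\nabla f(\Y)\|$.
\end{definition}

\begin{assumption}[Subexponential Noise]\label{as:noise}
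There are constants $\sigma,b>0$ with the following property. In any batch,
fix one of the $d+1$ coordinates of
$(F(\Y,\xi_j)-f(\Y),\,\bm G(\Y,\xi_j)-\nabla f(\Y))$ and call it $D_j$. If
$\mathcal F_{j-1}$ is the history before the $j$th call of the batch, then
\[
\mathbb E[D_j\mid\mathcal F_{j-1}]=0,\qquad
\mathbb E[|D_j|^m\mid\mathcal F_{j-1}]\le\tfrac12\,m!\,b^{m-2}\sigma^2
\quad(m=2,3,\dots).
\]
\end{assumption}

This is Assumption~3 of~\cite{HST}, which is written there for the incumbent
and applied at every sampled point. We set $D_j=0$ after the batch stops. Both
conditions remain true.

\subsection{Existing Results}

Besides Chebyshev's inequality and the first Borel--Cantelli lemma, we use two
classical facts.

\begin{lemma}[Ville's inequality~\cite{Ville}]\label{lem:ville}
A nonnegative supermartingale $(V_n)_{n\ge0}$ with $V_0=1$ satisfies
$\mathbb P(\sup_nV_n\ge x)\le1/x$ for all $x>0$.
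\end{lemma}

\begin{lemma}[{\cite[Theorem 4.1]{NW}}]\label{lem:kkt}
Let $\mathsf B$ be symmetric, and let $\bm s$ be a global minimizer of
$\bm v^\top\bm s+\frac12\bm s^\top\mathsf B\bm s$ on $\|\bm s\|\le\Delta$. Then
some $\ell\ge0$ satisfies $(\mathsf B+\ell\Id)\bm s=-\bm v$,
$\mathsf B+\ell\Id\succeq0$ and $\ell(\Delta-\|\bm s\|)=0$.
\end{lemma}

\section{Reg-ASTRO}

\subsection{Algorithm and Main Ingredients}

The remaining parameters are $\eta\in(\frac14,1)$, $\theta\in(0,1)$,
$\gamma_1>1>\gamma_2>0$, $a\in[1,4]$, and positive numbers
$\mu,c_g,\Lambda_{\min},\Delta_0^\pre,\Delta^\pre_{\max}$. The method starts
from $\X_0$ and from a value $\Lambda_0\ge\Lambda_{\min}$ computed from a pilot
sample. Iteration $k$ of~\cite[Algorithm 1]{HST} is as follows.

\begin{enumerate}
\item Obtain $\Fb_k,\Gb_k$ from a batch at $\X_k$ with tolerance
\begin{equation}\label{eq:tol}
r(n)=\max\left\{\sqrt{\frac{\varepsilon_k}{\Lambda_k}},\
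\min\left\{\Delta_k^\pre,\
\sqrt{\frac{\|\Gb(\X_k,n)\|}{16\Lambda_k}}-c_g\Delta_k^\pre\right\}\right\}.
\end{equation}
Define the radius $\Delta_k$ by $\|\Gb_k\|=16\Lambda_k\Delta_k^2$.

\item For $j=1,\dots,d$, obtain $\Gb_k^j$ from a batch at
$\X_k+\Delta_k\bm e_j$ with tolerance $\Delta_k$. Let $\Hs_k$ be the symmetric
part of the matrix with columns $(\Gb_k^j-\Gb_k)/\Delta_k$. Set
$M_k(\bm s)=\Fb_k+\Gb_k^\top\bm s+\frac12\bm s^\top\Hs_k\bm s$.

\item Let $\St_k$ minimize $M_k(\bm s)+\frac a2\Lambda_k\Delta_k\|\bm s\|^2$ on
$\|\bm s\|\le\Delta_k$. The predicted decrease is $P_k=M_k(\bm 0)-M_k(\St_k)$.

\item Obtain $\Fb_k^\s,\Gb_k^\s$ from a batch at $\X_k^\s=\X_k+\St_k$ with
tolerance $\Delta_k$. Accept the step if either criterion holds:
\begin{align*}
\text{Criterion 1:}\quad&\Fb_k-\Fb_k^\s>\eta P_k
\ \text{ and }\ \|\St_k\|\ge\theta\Delta_k;\\
\text{Criterion 2:}\quad&\|\Gb_k^\s\|\le\eta\|\Gb_k\|
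\ \text{ and }\ \Lambda_k>\max\{\mu\|\Gb_k\|,\lambda_k\}.
\end{align*}

\item On acceptance, set $\X_{k+1}=\X_k^\s$,
$\Lambda_{k+1}=\max\{\gamma_2\Lambda_k,\Lambda_{\min}\}$ and
$\Gb^\pre=\Gb_k^\s$. On rejection, set $\X_{k+1}=\X_k$,
$\Lambda_{k+1}=\gamma_1\Lambda_k$ and $\Gb^\pre=\Gb_k$. Then put
$\Delta^\pre_{k+1}
=\min\{\sqrt{\|\Gb^\pre\|/(16\Lambda_{k+1})},\Delta^\pre_{\max}\}$.
\end{enumerate}

The listing in~\cite{HST} has $a=1$, while the optimality conditions used there
correspond to $a=4$. We cover both. Taking the symmetric part in Step~2 does
not change the model. As in~\cite{HST}, every iteration is understood to be
well defined, that is, $\Gb_k\ne\bm0$ and each batch stops.

Call iteration $k$ \emph{regular} if $g_k>\varepsilon_k$. The last two
hypotheses are Assumptions~4 and~5 of~\cite{HST}, except that we allow
$\kappa_\Hs$ to be random.

\begin{assumption}[Gradient Lower Bound]\label{as:floor}
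Almost surely, every large $k$ is regular.
\end{assumption}

\begin{assumption}[Bounded Model Hessian]\label{as:hess}
Almost surely, $\sup_k\|\Hs_k\|\le\kappa_\Hs$ for some
$\kappa_\Hs\in(0,\infty)$.
\end{assumption}

Assumptions~\ref{as:smooth}, \ref{as:noise} and~\ref{as:hess} are in force from
now on. Assumption~\ref{as:floor} is used only where it is named.

We record some deterministic facts. Apply Lemma~\ref{lem:kkt} to Step~3 and put
$\nu_k=a\Lambda_k\Delta_k+\ell$. Then $\Gb_k=-(\Hs_k+\nu_k\Id)\St_k$, so
$P_k=\frac12\nu_k\|\St_k\|^2+\frac12\St_k^\top(\Hs_k+\nu_k\Id)\St_k$. Hence
\begin{equation}\label{eq:step}
\nabla M_k(\St_k)=-\nu_k\St_k,\qquad P_k\ge\tfrac12\nu_k\|\St_k\|^2,\qquad
\nu_k\ge\Lambda_k\Delta_k.
\end{equation}
A \emph{boundary} step has $\|\St_k\|=\Delta_k$. Any other step is
\emph{interior} and has $\nu_k\le4\Lambda_k\Delta_k$.

Let $\Eb_k$ be the error of the batch at $\X_k$, and let $\Eb_k^{\max}$ be the
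largest error among the $d+2$ batches of iteration $k$. The $j$th column in
Step~2 is within $2\Eb_k^{\max}/\Delta_k$ of
$\int_0^1\nabla^2f(\X_k+t\Delta_k\bm e_j)\bm e_j\,dt$. Symmetrizing does not
increase the distance to a symmetric matrix, so
\begin{equation}\label{eq:hess}
h_k:=\max_{\|\bm s\|\le\Delta_k}\|\nabla^2f(\X_k+\bm s)-\Hs_k\|
\le2\sqrt d\,\big(\kappa_{L\Hs}\Delta_k+\Eb_k^{\max}/\Delta_k\big).
\end{equation}
Integrating the Hessian along the step gives
\begin{equation}\label{eq:line}
\|\nabla f(\X_k+t\St_k)-\nabla M_k(t\St_k)\|\le\Eb_k+h_k\|\St_k\|
\qquad(0\le t\le1).
\end{equation}

\subsection{Almost Sure Eventually Accurate Models and Estimates}

The next lemma is the only probabilistic step in the iteration bound. The
sequence $r_k$ in it may depend on the sample path in any way.

\begin{lemma}\label{lem:batch}
On an event of probability one, the following holds along any set of
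iterations. If $r_k$ is bounded and $r_k\ge\sqrt{\varepsilon_k/\Lambda_k}$,
then the batches of iteration $k$ with final tolerance at most $r_k$ have error
$o(r_k^3)$.
\end{lemma}

\begin{proof}
Fix a batch of iteration $k$ and a coordinate, and let $Z_n=D_1+\dots+D_n$. For
$|t|\le1/(2b)$, Assumption~\ref{as:noise} gives
\[
\mathbb E[e^{tD_j}\mid\mathcal F_{j-1}]
\le1+\tfrac12\sigma^2t^2\sum_{i\ge0}(b|t|)^i\le e^{\sigma^2t^2}.
\]
By Lemma~\ref{lem:ville}, the supermartingale $\exp(tZ_n-n\sigma^2t^2)$ reaches
$k^4$ with probability at most $k^{-4}$. Take a union bound over the batches,
the coordinates and the values $t=\pm2^{-i}/b$ with $1\le i\le k^2$. The total
probability is at most $2(d+2)(d+1)k^{-2}$, which is summable. So almost
surely, for large $k$, every batch and coordinate satisfy
\begin{equation}\label{eq:uniform}
\frac{|Z_n|}n\le\sigma^2t+\frac{8\log k}{nt}
\qquad\text{for all }n\ge1\text{ and }
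t\in\big[2^{-k^2}/b,\ 1/(2b)\big].
\end{equation}
Here we rounded $t$ down to the grid, losing at most a factor of two.

Fix such a path and take $t_k=r_k^3\sqrt{(\log k)/\lambda_k}$, which is
$o(r_k^3)$. Then $t_k\to0$. Also $\log(1/t_k)=\cO(k)$, because
$\Lambda_k\le\Lambda_0\gamma_1^k$. Hence $t_k$ is eventually admissible
in~\eqref{eq:uniform}. By~\eqref{eq:rule}, the batches in question have size
$N\ge\sigma_0^2\lambda_k/(\kappa_a^2r_k^6)$. Therefore
$|Z_N|/N\le(\sigma^2+8\kappa_a^2/\sigma_0^2)\,t_k$.
\end{proof}

In the remaining lemmas we fix a path in this event on which $\|\Hs_k\|$ is
bounded. Write $\hat\Delta_k=\min\{1,\Delta_k\}$.

\begin{lemma}\label{lem:est}
We have $\Eb_k=o(\varepsilon_k+g_k)$. Along the regular iterations,
$\|\Gb_k\|/g_k\to1$ and $\Eb_k=o(\hat\Delta_k^3)$. Along any set of regular
iterations on which $\Delta_k$ is bounded, $\Eb_k^{\max}=o(\Delta_k^3)$.
\end{lemma}

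\begin{proof}
Let $r_k$ be the final tolerance at $\X_k$. By~\eqref{eq:tol}, $r_k$ is bounded
and
\begin{equation}\label{eq:rk}
\sqrt{\varepsilon_k/\Lambda_k}\le r_k
\le\max\big\{\sqrt{\varepsilon_k/\Lambda_k},\ \Delta_k\big\}.
\end{equation}
In particular, $r_k^2\le(\varepsilon_k+g_k+\Eb_k)/\Lambda_{\min}$.
Lemma~\ref{lem:batch} gives $\Eb_k=o(r_k^3)$, so
$\Eb_k=o(\varepsilon_k+g_k+\Eb_k)$. This proves the first claim.

Along the regular iterations it follows that $\|\Gb_k\|/g_k\to1$. Thus
eventually $\varepsilon_k\le2\|\Gb_k\|=32\Lambda_k\Delta_k^2$, and so
\begin{equation}\label{eq:six}
\sqrt{\varepsilon_k/\Lambda_k}\le6\Delta_k .
\end{equation}
Since $r_k$ is bounded and at most $6\Delta_k$, we get
$\Eb_k=o(\hat\Delta_k^3)$. For the last claim, apply Lemma~\ref{lem:batch} to
the sequence $6\Delta_k$.
\end{proof}

\begin{lemma}\label{lem:model}
Along the regular iterations,
\begin{align}
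\|\nabla f(\X_k^\s)\|&\le\big(\nu_k+\cO(\Delta_k)\big)\|\St_k\|,
\label{eq:grad}\\
\frac{f_k-f(\X_k^\s)}{P_k}
&=1+\cO\left(\frac1{\Lambda_k\max\{1,\Delta_k\}}\right).\label{eq:ratio}
\end{align}
\end{lemma}

\begin{proof}
First, $h_k=\cO(\hat\Delta_k)$. For $\Delta_k\le1$ this follows
from~\eqref{eq:hess} and Lemma~\ref{lem:est}. For $\Delta_k>1$ it follows from
$h_k\le\kappa_{Lg}+\kappa_\Hs$.

Next, $\hat\Delta_k^2=\cO(\|\St_k\|)$. This is clear for a boundary step. For
an interior step, \eqref{eq:step} gives
$\kappa_\Hs\|\St_k\|\ge\|\Gb_k\|-\nu_k\|\St_k\|\ge12\Lambda_{\min}\Delta_k^2$.

Since $\Eb_k=o(\hat\Delta_k^3)$, the right side of~\eqref{eq:line} is therefore
$\cO(\hat\Delta_k\|\St_k\|)$. Taking $t=1$ gives~\eqref{eq:grad}. Integrating
along the step gives $|f_k-f(\X_k^\s)-P_k|=\cO(\hat\Delta_k\|\St_k\|^2)$.
Dividing by $P_k\ge\frac12\Lambda_k\Delta_k\|\St_k\|^2$ gives~\eqref{eq:ratio}.
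\end{proof}

\section{Complexity Results}

We first prove the recursion and then bound the regularization parameter.

\begin{lemma}\label{lem:key}
There is a constant $C$ such that every large regular $k$ satisfies
$f_{k+1}\le f_k$ and~\eqref{eq:key}.
\end{lemma}

\begin{proof}
For a rejected step both claims hold with equality. Suppose the step is
accepted. We first show that
\begin{equation}\label{eq:descent}
f_k-f_{k+1}\ge\tfrac\eta2P_k .
\end{equation}
By~\eqref{eq:ratio}, this holds whenever $\Lambda_k\max\{1,\Delta_k\}$ exceeds
a suitable constant $B$. In the remaining iterations $\Lambda_k\le B<\lambda_k$,
so the step met Criterion~1, and
$P_k\ge\frac12\theta^2\Lambda_{\min}\Delta_k^3$. There we also have
$\Delta_k\le B/\Lambda_{\min}$, so $\Eb_k^{\max}=o(P_k)$ by
Lemma~\ref{lem:est}. Now $f_k-f_{k+1}\ge\eta P_k-2\Eb_k^{\max}$
gives~\eqref{eq:descent}.

By~\eqref{eq:grad} and $\nu_k\ge\Lambda_{\min}\Delta_k$, we have
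$g_{k+1}=\cO(\nu_k\|\St_k\|)$. Put $z_k=P_k/(\Lambda_k\Delta_k^3)$.
From~\eqref{eq:step},
\[
\nu_k\|\St_k\|\le
\begin{cases}
2P_k/\Delta_k=2z_k\,\Lambda_k\Delta_k^2&\text{for a boundary step},\\[2pt]
\sqrt{2\nu_kP_k}\le\sqrt{8z_k}\,\Lambda_k\Delta_k^2&\text{for an interior step}.
\end{cases}
\]
We have $\Lambda_k\Delta_k^2/g_k\to1/16$ and
$\Lambda_{k+1}\ge\gamma_2\Lambda_k$. So, for some constant $C_1$,
\[
\frac{u_{k+1}}{u_k}\le C_1\big(z_k+\sqrt{z_k}\big)
\le\frac1{\gamma_1}+\Big(C_1+\frac{\gamma_1C_1^2}4\Big)z_k ,
\]
where the last step is the arithmetic--geometric mean inequality. Finally,
$z_k=64\sqrt{\Lambda_k}\,\|\Gb_k\|^{-3/2}P_k$, and this is
$\cO\big(\sqrt{\Lambda_k}\,g_k^{-3/2}(f_k-f_{k+1})\big)$ by~\eqref{eq:descent}.
\end{proof}

\begin{lemma}\label{lem:Lambda}
Suppose that $g_k=o(\lambda_k)$. If $m$ is large and the iterations
$m,\dots,k-1$ are regular, then
\[
\Lambda_k\le\max\{\gamma_1\lambda_k,\ \gamma_2^{k-m}\Lambda_m\}.
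\]
\end{lemma}

\begin{proof}
Consider the regular iterations with $\Lambda_k>\lambda_k$. Along them,
$\Lambda_k\to\infty$ and $16\Delta_k^2=\|\Gb_k\|/\Lambda_k\to0$. Hence
$\Eb_k^{\max}=o(\Delta_k^3)$, and eventually $\Lambda_k>\mu\|\Gb_k\|$. For
boundary steps, $P_k\ge\frac12\Lambda_k\Delta_k^3$ and~\eqref{eq:ratio} give
$(\Fb_k-\Fb_k^\s)/P_k\to1$, so Criterion~1 eventually holds. For interior
steps, \eqref{eq:grad} gives
\[
\|\Gb_k^\s\|\le4\Lambda_k\Delta_k^2+\cO(\Delta_k^2)
=\big(\tfrac14+o(1)\big)\|\Gb_k\|,
\]
so Criterion~2 eventually holds. Thus a large regular $k$ can end in rejection
only if $\Lambda_k\le\lambda_k$. Since $\Lambda_{\min}\le\lambda_k$ eventually,
every large regular $k$ has
$\Lambda_{k+1}\le\max\{\gamma_1\lambda_k,\gamma_2\Lambda_k\}$. The claim
follows by induction.
\end{proof}

We can now count. Let $K$ be large, and suppose that every $k\in[K,n]$ is
regular, with $g_k>\epsilon$ and $\Lambda_k\le\gamma_1\lambda_k$. Take
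logarithms in~\eqref{eq:key}, use $\log(1+x)\le x$, and sum over $K\le k<n$.
Since $u_n\ge\epsilon/(\gamma_1\lambda_n)$, we obtain
\begin{equation}\label{eq:count}
(n-K)\log\gamma_1\le\log\frac{\gamma_1\lambda_nu_K}\epsilon
+C\sqrt{\gamma_1\lambda_n}\;\epsilon^{-3/2}(f_K-f_n).
\end{equation}
Also, a gradient step from $\X_k$ with step size $1/\kappa_{Lg}$ lowers $f$ by
at least $g_k^2/(2\kappa_{Lg})$. Therefore
\begin{equation}\label{eq:self}
g_k^2\le2\kappa_{Lg}(f_k-f^*).
\end{equation}

\begin{theorem}[Iteration Complexity]\label{thm:T}
Under Assumptions~\ref{as:smooth}--\ref{as:hess}, there is a finite positive
random variable $M_T$ such that, almost surely,
\[
T_\epsilon\le M_T\,\epsilon^{-3/2}(\log(1/\epsilon))^\delta
\qquad\text{for all }\epsilon\in(0,\tfrac13].
\]
\end{theorem}

\begin{proof}
All large $k$ are regular, so $f_k$ is eventually nonincreasing by
Lemma~\ref{lem:key}. Then $g_k$ is bounded by~\eqref{eq:self}, and
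Lemma~\ref{lem:Lambda} gives $\Lambda_k\le\gamma_1\lambda_k$ for large $k$.
Hence there is a $K\ge3$, independent of $\epsilon$, such
that~\eqref{eq:count} holds whenever $K\le n<T_\epsilon$. Using
$\log x\le\sqrt x$, $f_n\ge f^*$ and~\eqref{eq:lambda}, we get
\[
n\le C_2\,\epsilon^{-3/2}(\log n)^\delta\qquad(K\le n<T_\epsilon).
\]
Because $(\log n)^\delta=\cO(\sqrt n)$, this forces $n=\cO(\epsilon^{-3})$. So
$T_\epsilon$ is finite and $\log n=\cO(\log(1/\epsilon))$. Substituting this
into the last display proves the bound on each path. For a measurable constant,
take $M_T=1+\sup_\epsilon T_\epsilon\,\epsilon^{3/2}(\log(1/\epsilon))^{-\delta}$.
Since $T_\epsilon$ is monotone, the supremum may be taken over rational
$\epsilon\in(0,\frac13]$.
\end{proof}

\begin{theorem}[Sample Complexity]\label{thm:W}
Under Assumptions~\ref{as:smooth}--\ref{as:hess}, there is a finite positive
random variable $M_W$ such that, almost surely,
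\[
W_\epsilon\le M_W\,\epsilon^{-9/2}(\log(1/\epsilon))^{11\delta}
\qquad\text{for all }\epsilon\in(0,\tfrac13].
\]
\end{theorem}

\begin{proof}
For large $k$ we have $\Lambda_k\le\gamma_1\lambda_k$. By~\eqref{eq:tol}
and~\eqref{eq:six}, every tolerance in iteration $k$ is then at least
$\frac16\sqrt{\varepsilon_k/(\gamma_1\lambda_k)}$. So the threshold
in~\eqref{eq:rule} is at least $c/(k\lambda_k^2)$ for a deterministic $c>0$.
Put $v=\max\{\sigma_0^2,4d\sigma^2\}$ and
$n_k=\lceil vk^2\lambda_k^4/c^2\rceil$.

For each batch and coordinate, the variables
$D_j^2-\mathbb E[D_j^2\mid\mathcal F_{j-1}]$ are martingale differences with
variance at most $12b^2\sigma^2$. Chebyshev's inequality gives
\[
\mathbb P\Big(\sum_{j\le n_k}D_j^2>2\sigma^2n_k\Big)
\le\frac{12b^2}{\sigma^2n_k},
\]
which is summable in $k$. Hence almost surely, for large $k$, a batch that
reaches size $n_k$ has sample variance at most $4\sigma^2$ in each coordinate.
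It then has $\sigma_{\rm mx}^2\le v$, and it stops. Thus iteration $k$
eventually makes at most $(d+2)n_k$ calls, and the first $n$ iterations make
$\cO(n^3(\log n)^{8\delta})$ calls. Theorem~\ref{thm:T} now gives the bound,
and $M_W$ is chosen in the same way as $M_T$.
\end{proof}

Both bounds hold for all small $\epsilon$ on one event of probability one. So
along any sequence $\epsilon_\ell\downarrow0$, the probability that they fail
infinitely often is zero. This is the form in which~\cite{HST} states its
results.

\section{Complexity Analysis without the Gradient Lower Bound}
\label{sec:without}

Assumption~\ref{as:floor} concerns the output of the algorithm, and there is a
concrete reason to remove it.

\begin{remark}\label{rem:vac}
If $\epsilon_\lambda\le1$, Assumption~\ref{as:floor} is incompatible with the
other three. Suppose all four hold, and apply~\eqref{eq:count} with $K=2^i$,
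$n=2K$ and $\epsilon=\varepsilon_n$. This gives
$K\log\gamma_1\le\cO(i)+\cO(Ki^\delta)(f_K-f_{2K})$. So for large $i$, the
decrease $f_{2^i}-f_{2^{i+1}}$ is at least a fixed positive multiple of
$i^{-\delta}$. Since $\delta\le1$, these decreases have infinite sum, which
contradicts $f\ge f^*$.
\end{remark}

The next bound is still smaller than the one in~\cite[Theorem 2]{HST}.

\begin{theorem}[Iteration Complexity]\label{thm:free}
Under Assumptions~\ref{as:smooth}, \ref{as:noise} and~\ref{as:hess}, there is a
finite positive random variable $M$ such that, almost surely,
\[
T_\epsilon\le M\,\epsilon^{-3/2}(\log(1/\epsilon))^{1+\delta}
\qquad\text{for all }\epsilon\in(0,\tfrac13].
\]
\end{theorem}

\begin{proof}
Let $k$ be large and not regular, and put $r_k=\sqrt{\varepsilon_k/\Lambda_k}$.
Lemma~\ref{lem:est} gives $\|\Gb_k\|\le2\varepsilon_k$, so $\Delta_k\le r_k$.
By~\eqref{eq:rk}, all final tolerances are then at most $r_k$, and
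Lemma~\ref{lem:batch} gives $\Eb_k^{\max}=o(r_k^3)$. From $P_k\ge0$,
\eqref{eq:line} and~\eqref{eq:hess},
\[
f_{k+1}-f_k\le\Eb_k\Delta_k+h_k\Delta_k^2=\cO(r_k^3)=\cO(1/k).
\]
Large regular iterations do not increase $f$. Hence $f_k-f^*=\cO(\log k)$,
and~\eqref{eq:self} gives $g_k=\cO(\sqrt{\log k})=o(\lambda_k)$.

Since $T_\epsilon$ is monotone, it suffices to treat small $\epsilon$. Let
$m=\lceil(c_*/\epsilon)^{3/2}\rceil$. Every $k\in[m,T_\epsilon)$ is regular,
because $g_k>\epsilon\ge\varepsilon_k$. Fix an integer $q$ with
$\gamma_1\gamma_2^{q-1}\le1$ and put $K=qm$. For $k\ge K$ we have
\[
\gamma_2^{k-m}\Lambda_m\le(\gamma_1\gamma_2^{q-1})^m\Lambda_0
\le\Lambda_0\le\gamma_1\lambda_k .
\]
So Lemma~\ref{lem:Lambda} gives $\Lambda_k\le\gamma_1\lambda_k$ on
$[K,T_\epsilon)$, and~\eqref{eq:count} applies for $K\le n<T_\epsilon$. Now
$K=\cO(\epsilon^{-3/2})$, while $u_K$ and $f_K-f^*$ are
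$\cO(\log(1/\epsilon))$. Therefore
\[
n\le C_3\,\epsilon^{-3/2}\log(1/\epsilon)(\log n)^\delta
\qquad(K\le n<T_\epsilon).
\]
As in the proof of Theorem~\ref{thm:T}, this forces
$\log n=\cO(\log(1/\epsilon))$, and the bound follows.
\end{proof}

\section{Concluding Remarks}

The two acceptance criteria of \texttt{Reg-ASTRO} serve only two purposes in
this proof. They ensure that an accepted step realizes a fixed fraction of its
predicted decrease, and that steps are accepted once $\Lambda_k>\lambda_k$. The
count~\eqref{eq:count} makes no reference to them.

We have not treated the second algorithm of~\cite{HST}, which uses common
random numbers under additional hypotheses. Our sample bound, like the original
one, relies on Assumption~\ref{as:floor}, which keeps the radius from becoming
very small. In view of Remark~\ref{rem:vac}, a sample bound without that
assumption would be worth having. It may require a lower safeguard on the
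tolerances in Steps~2 and~4.

\begin{thebibliography}{99}

\bibitem{HSP} Y.~Ha, S.~Shashaani, R.~Pasupathy.
Complexity of zeroth- and first-order stochastic trust-region algorithms.
arXiv:2405.20116.

\bibitem{HST} Y.~Ha, S.~Shashaani, Q.~Tran-Dinh.
Adaptive regularization within trust region methods for stochastic nonconvex
optimization. arXiv:2604.15457 (2026).

\bibitem{NP} Y.~Nesterov, B.~T. Polyak.
Cubic regularization of Newton method and its global performance.
\emph{Math. Program.} 108, 177--205 (2006).

\bibitem{Mis} K.~Mishchenko.
Regularized Newton method with global $O(1/k^2)$ convergence.
\emph{SIAM J. Optim.} 33 (2023). arXiv:2112.02089.

\bibitem{DN} N.~Doikov, Y.~Nesterov.
Gradient regularization of Newton method with Bregman distances.
\emph{Math. Program.} 204 (2024).

\bibitem{GJT} S.~Gratton, S.~Jerad, Ph.~L. Toint.
Yet another fast variant of Newton's method for nonconvex optimization.
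arXiv:2302.10065.

\bibitem{UTR} Y.~Jiang, C.~He, C.~Zhang, D.~Ge, B.~Jiang, Y.~Ye.
Beyond nonconvexity: a universal trust-region method with new analyses.
arXiv:2311.11489.

\bibitem{HH} F.~Hamad, O.~Hinder.
A simple and practical adaptive trust-region method. arXiv:2412.02079.

\bibitem{Zhou} Y.~Zhou, J.~Xu, B.~Li, C.~Bao, C.~Ding, J.~Zhu.
A regularized Newton method for nonconvex optimization with global and local
complexity guarantees. arXiv:2502.04799.

\bibitem{DSC} K.~J. Dzahini, S.~Shashaani, C.~Cartis.
Sample complexity and scalability of adaptive-sampling trust-region methods for
zeroth-order stochastic optimization, Part~I: common random numbers meet
supermartingales. arXiv:2611.10296 (2026).

\bibitem{SCD} S.~Shashaani, C.~Cartis, K.~J. Dzahini.
Sample complexity and scalability of adaptive-sampling trust-region methods for
zeroth-order stochastic optimization, Part~II: a new pathwise analysis with
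randomized subspaces. arXiv:2611.18174 (2026).

\bibitem{HRMS} S.~R. Howard, A.~Ramdas, J.~McAuliffe, J.~Sekhon.
Time-uniform, nonparametric, nonasymptotic confidence sequences.
\emph{Ann. Statist.} 49, 1055--1080 (2021).

\bibitem{BCMS} J.~Blanchet, C.~Cartis, M.~Menickelly, K.~Scheinberg.
Convergence rate analysis of a stochastic trust-region method via
supermartingales. \emph{INFORMS J. Optim.} 1 (2019). arXiv:1609.07428.

\bibitem{Ville} J.~Ville.
\emph{\'Etude critique de la notion de collectif}. Gauthier-Villars (1939).

\bibitem{NW} J.~Nocedal, S.~J. Wright.
\emph{Numerical Optimization}, 2nd edn. Springer (2006).

\end{thebibliography}
\end{document}
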